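# The Behaviour of the Akaike Information Criterion Along Forward Selection Paths with Correlated Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward selection builds a nested sequence of models from the data, so the Akaike Information Criterion (AIC) undercharges it. The procedure AIC$_m$ of Schmidt and Makalic instead charges $\alpha(1,q)+1$ for a step with $q$ candidates, where $\alpha(1,q)$ is the expected maximum of $q$ independent $\chi^2_1$ variates. This paper asks whether that charge is still sufficient when the features are correlated. For an individual step it need not be. The main result is that the accumulated charge always is: in the normal linear model, the expected noise fitted in $k$ steps is at most the sum of the $k$ charges. This holds for every design, true mean and sample size, even if the candidates are generated adaptively. Over such searches the bound is sharp to within one unit per step, and it is false for exhaustive search of the same models. A risk bound for AIC$_m$ with its own stopping rule follows.

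## 1 Introduction

Forward selection is among the most widely used ways of building a regression model, and the Akaike Information Criterion [1] is often used to stop it. Because each new feature is the best of many, it fits more noise than AIC allows for. Schmidt and Makalic [2] showed that for the best of $q$ independent $k$-parameter models, the parameter count in AIC should be replaced by $\alpha(k,q)$, the expected maximum of $q$ independent $\chi^2_k$ variates. They then proposed a forward procedure, AIC$_m$, which applies this calculation afresh at every step.

At the first step, Šidák's inequality [3] shows that independent features are the worst case. Later steps are different. Both the residual and the residualised candidates depend on the earlier choices, and the candidates' scores are no longer $\chi^2_1$ variates. This raises a basic question: *is the AIC$_m$ penalty a bound on anything once the features are correlated?*

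Earlier work does not settle this. The degrees of freedom of model search have been analysed for orthogonal features [4,5]. Exact conditional tests along a forward path are available [6,7], but they do not bound the total overfit. The best-subset statistic has a known limit law for uncorrelated features and can be bootstrapped under a restricted eigenvalue condition [8]. The general bounds known to us count the models that could have been selected [2,9]. We show in Section 4 that no such count can justify the AIC$_m$ penalty.

The contribution of this paper is to prove that *the accumulated AIC$_m$ penalty, with exactly its published constants, bounds the expected noise fitted by forward selection under arbitrary correlation*. Correlation can move overfitting from one step to another, but it cannot raise the total above the penalty.

## 2 Forward Selection and the AIC$_m$ Penalty

We observe $\mathbf y=\boldsymbol\mu+\boldsymbol\varepsilon\in\mathbb R^n$, where $\boldsymbol\varepsilon$ has the standard normal distribution $\gamma_n$. The univariate normal density and distribution function are $\varphi$ and $\Phi$. We write $\bar\Phi=1-\Phi$ and $F=2\Phi-1$, so that

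$$\alpha(1,q)=\int_0^\infty\left(1-F(\sqrt t)^q\right)dt. \tag{1}$$

This is increasing in $q$ and equals $2\log q-\log\log q+O(1)$ as $q\to\infty$.

### 2.1 Forward Searches

A *forward search* starts from the empty model. At step $m$ it is offered $q_m\ge1$ candidate features outside the current model. The list of candidates, and its length, may depend on which features won the earlier steps and on the signs with which they entered.

Let $\mathbf x_{m,1},\ldots,\mathbf x_{m,q_m}$ be the candidates after projecting out the current model and scaling to unit length. The search chooses the pair $(j,\sigma)$, with $\sigma=\pm1$, that maximises $\sigma\langle\mathbf x_{m,j},\mathbf y\rangle$. Ties are broken by a fixed ordering of the pairs. Write $\mathbf x_m$ for the winning vector. The step reduces twice the negative log-likelihood by the *gain* $g_m=\langle\mathbf x_m,\mathbf y\rangle^2$.

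Ordinary forward selection from $q$ features is the case in which the candidates are the unused features, so that $q_m\le q-m+1$. The definition also covers searches that create candidates as they go, such as best-first growth of a regression tree.

### 2.2 Fitted Noise and the Penalty

Let $\mathbf P_k$ be the projection onto the model reached after $k$ steps. The *fitted noise* is

$$V_k=\|\mathbf P_k\boldsymbol\varepsilon\|^2=\sum_{m=1}^k\langle\mathbf x_m,\boldsymbol\varepsilon\rangle^2.$$

Twice the Kullback–Leibler divergence from the truth to the fitted model is

$$\|\mathbf P_k\mathbf y-\boldsymbol\mu\|^2=\|\boldsymbol\mu-\mathbf P_k\boldsymbol\mu\|^2+V_k. \tag{2}$$

If $\boldsymbol\mu=\mathbf 0$, then $V_k=g_1+\cdots+g_k$, and the exact bias correction, which AIC takes to be $2k$, is $2\mathrm E[V_k]$.

AIC$_m$ accepts step $m$ if $g_m\ge\alpha(1,q-m+1)+1$. Its accumulated penalty is therefore

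$$\mathrm{pen}(k)=\sum_{j=0}^{k-1}\left(\alpha(1,q-j)+1\right). \tag{3}$$

**Example: Equicorrelated Features.** Let $\boldsymbol\mu=\mathbf 0$ and fix $0<\rho<1$. Take the features $\sqrt\rho\,\mathbf e_0+\sqrt{1-\rho}\,\mathbf e_j$, $1\le j\le q$, where the $\mathbf e_j$ are orthonormal, and let $z_j$ be their inner products with $\mathbf y$. As $q\to\infty$, both $\max_j z_j$ and $-\min_j z_j$ are asymptotic in probability to $\sqrt{2(1-\rho)\log q}$. If $J$ is the first winner, then in probability

$$g_1=z_J^2\sim2(1-\rho)\log q,\qquad g_2=\max_{j\ne J}\frac{(z_j-\rho z_J)^2}{1-\rho^2}\sim2(1+\rho)\log q.$$

The second gain exceeds its charge by a factor approaching $1+\rho$. The penalty therefore cannot be justified by bounding each gain separately.

### 2.3 Two Properties of the Normal Distribution

Call $\nu$ a *truncated normal* if it is $\gamma_n$ conditioned on a convex polyhedron of positive probability. Let $D(\cdot\|\cdot)$ denote Kullback–Leibler divergence. We use two known results.

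**Property 1** (Hargé [10]). If $\boldsymbol\xi$ is truncated normal, $\mathbf Z\sim\gamma_n$ and $\psi$ is convex, then $\mathrm E[\psi(\boldsymbol\xi-\mathrm E\boldsymbol\xi)]\le\mathrm E[\psi(\mathbf Z)]$.

**Property 2** (Courtade [11, Theorem 1]). For any probability measures $\nu_1,\ldots,\nu_N$ on $\mathbb R^n$ with mean zero, there is a probability measure $\omega$ such that $\int\psi\,d\omega\le\int\psi\,d\nu_i$ for every $i$ and every convex $\psi$, and

$$D(\omega\|\gamma_n)\le\sum_{i=1}^N D(\nu_i\|\gamma_n).$$

Property 2 is an entropic form of the Gaussian correlation inequality of Nakamura and Tsuji [12].

## 3 The Bias Along a Forward Path

We assume only that

1. the noise is standard normal and $\boldsymbol\mu$ is an arbitrary fixed vector;
2. the models are produced by a forward search that runs for $k$ steps.

**Theorem 1:** Under these assumptions,

$$\mathrm E[V_k]\le\sum_{m=1}^k\mathrm E\left[\alpha(1,q_m)+1\right]. \tag{4}$$

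In particular, forward selection from any $q$ features of rank at least $k$ satisfies $\mathrm E[V_k]\le\mathrm{pen}(k)$.

The difficulty is that the identity of a winner reveals something about the noise in directions that have not yet been fitted, and later steps can exploit this. We charge each step for all that it reveals, whether or not it is fitted immediately. The following lemma bounds the charge.

**Lemma 1:** Let $\boldsymbol\xi$ be truncated normal. Let $\mathbf v_1,\ldots,\mathbf v_q$ have length at most one, and let $b_1,\ldots,b_q$ be real. Let $A=(J,\sigma)$ maximise $\sigma(\langle\mathbf v_j,\boldsymbol\xi\rangle+b_j)$, with ties broken by a fixed ordering. Then

$$\mathrm E\left\|\mathrm E[\boldsymbol\xi|A]-\mathrm E\boldsymbol\xi\right\|^2+\mathrm E\left[\mathrm{Var}(\langle\mathbf v_J,\boldsymbol\xi\rangle|A)\right]\le\alpha(1,q)+1. \tag{5}$$

*Proof of Theorem 1:* Let $\mathcal F_m$ be generated by the first $m$ winners and their signs. Each atom of $\mathcal F_m$ is defined by finitely many linear inequalities in $\boldsymbol\varepsilon$, as observed in [6]. Given $\mathcal F_m$, the noise is therefore truncated normal.

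Put $\bar{\boldsymbol\varepsilon}_m=\mathrm E[\boldsymbol\varepsilon|\mathcal F_m]$. This is a martingale starting at zero. (Following the mean of a log-concave measure in this way is familiar from stochastic localisation [13].) Since $\mathbf x_m$ is $\mathcal F_m$-measurable,

$$\mathrm E\langle\mathbf x_m,\boldsymbol\varepsilon\rangle^2=\mathrm E\left[\mathrm{Var}(\langle\mathbf x_m,\boldsymbol\varepsilon\rangle|\mathcal F_m)\right]+\mathrm E\langle\mathbf x_m,\bar{\boldsymbol\varepsilon}_m\rangle^2.$$

By Jensen's inequality, the last term is at most $\mathrm E\langle\mathbf x_m,\bar{\boldsymbol\varepsilon}_k\rangle^2$. The vectors $\mathbf x_m$ are orthogonal and have length at most one. Bessel's inequality and the orthogonality of martingale increments give

$$\sum_{m=1}^k\mathrm E\langle\mathbf x_m,\bar{\boldsymbol\varepsilon}_k\rangle^2\le\mathrm E\|\bar{\boldsymbol\varepsilon}_k\|^2=\sum_{m=1}^k\mathrm E\|\bar{\boldsymbol\varepsilon}_m-\bar{\boldsymbol\varepsilon}_{m-1}\|^2.$$

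Hence

$$\mathrm E[V_k]\le\sum_{m=1}^k\mathrm E\left[\|\bar{\boldsymbol\varepsilon}_m-\bar{\boldsymbol\varepsilon}_{m-1}\|^2+\mathrm{Var}(\langle\mathbf x_m,\boldsymbol\varepsilon\rangle|\mathcal F_m)\right]. \tag{6}$$

Apply Lemma 1 on each atom of $\mathcal F_{m-1}$ of positive probability, with $\mathbf v_j=\mathbf x_{m,j}$ and $b_j=\langle\mathbf x_{m,j},\boldsymbol\mu\rangle$. This gives (4). □

It remains to prove Lemma 1. The outcome $A$ takes $2q$ values, while (5) charges for only $q$ candidates. We need a variance bound that improves when the winner's sign is unpredictable, and a probability inequality showing that this improvement pays for the additional outcomes.

### 3.1 A Variance Inequality

The next lemma follows the argument of Cordero-Erausquelin, Fradelizi and Maurey [14], who treated the case $\mathrm E\nabla f=\mathbf 0$.

**Lemma 2:** Under a truncated normal distribution, every Lipschitz function $f$ satisfies

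$$\mathrm{Var}(f)\le\tfrac12\mathrm E\|\nabla f\|^2+\tfrac12\|\mathrm E\nabla f\|^2. \tag{7}$$

*Proof:* First consider a density proportional to $e^{-U}$, with $U$ smooth and $\nabla^2U\succeq\mathbf I$. Put $\mathcal L=\Delta-\langle\nabla U,\nabla\rangle$. Let $u$ be smooth and compactly supported, and let $\mathbf w=\mathrm E\nabla u$. Integration by parts gives

$$\mathrm E(\mathcal Lu)^2=\mathrm E\|\nabla^2u\|_{\rm F}^2+\mathrm E\langle\nabla^2U\,\nabla u,\nabla u\rangle.$$

Such a density satisfies the Poincaré inequality $\mathrm{Var}(h)\le\mathrm E\|\nabla h\|^2$ [15]. Applying it to each partial derivative of $u$ yields

$$\mathrm E(\mathcal Lu)^2\ge\mathrm E\|\nabla u-\mathbf w\|^2+\mathrm E\|\nabla u\|^2=2\mathrm E\|\nabla u-\mathbf w\|^2+\|\mathbf w\|^2.$$

Assume $\mathrm Ef=0$ and put $\mathbf b=\mathrm E\nabla f$. Then

$$\begin{aligned}\mathrm Ef^2-\mathrm E(f+\mathcal Lu)^2&=2\mathrm E\langle\nabla f,\nabla u\rangle-\mathrm E(\mathcal Lu)^2\\&\le2\mathrm E\langle\nabla f-\mathbf b,\nabla u-\mathbf w\rangle-2\mathrm E\|\nabla u-\mathbf w\|^2+2\langle\mathbf b,\mathbf w\rangle-\|\mathbf w\|^2\\&\le\tfrac12\mathrm E\|\nabla f-\mathbf b\|^2+\|\mathbf b\|^2.\end{aligned}$$

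The last line equals the right side of (7). The functions $\mathcal Lu$ are dense among square-integrable functions of mean zero [14], so (7) holds for this density.

For the polyhedron $\{\mathbf z:\langle\mathbf a_i,\mathbf z\rangle\le t_i\text{ for all }i\}$, take

$$U(\mathbf z)=\tfrac12\|\mathbf z\|^2+N\sum_i\zeta(\langle\mathbf a_i,\mathbf z\rangle-t_i),$$

where $\zeta$ is smooth, convex, zero on $(-\infty,0]$ and positive elsewhere. Let $N\to\infty$ and use dominated convergence. □

### 3.2 An Inequality for Half-Spaces

Šidák's inequality concerns $q$ pairs of opposite half-spaces. The next lemma says that the directions may be arbitrary, provided half of the squared thresholds are raised by one.

**Lemma 3:** Let $\mathbf Z\sim\gamma_n$ and $t>0$. For any unit vectors $\mathbf u_1,\ldots,\mathbf u_q,\mathbf u_1',\ldots,\mathbf u_q'$,

$$\mathrm P\left(\langle\mathbf u_j,\mathbf Z\rangle\le\sqrt t\ \text{ and }\ \langle\mathbf u_j',\mathbf Z\rangle\le\sqrt{t+1}\ \text{ for all }j\right)\ge F(\sqrt t)^q. \tag{8}$$

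*Proof:* For $x>0$, define $G(x)$ by

$$-\log G(x)=\inf\left\{D(\lambda\|\gamma_1):\lambda\text{ has mean zero and is supported on }(-\infty,x]\right\}.$$

Consider finitely many half-spaces $H_i=\{\mathbf z:\langle\mathbf a_i,\mathbf z\rangle\le x_i\}$, with $\|\mathbf a_i\|=1$ and $x_i>0$. Let $\lambda_i$ be admissible in the definition of $G(x_i)$. Let $\nu_i$ be the product of $\lambda_i$ along $\mathbf a_i$ and a standard normal on the orthogonal complement.

Take $\omega$ from Property 2. The convex functions $(\langle\mathbf a_i,\mathbf z\rangle-x_i)_+$ show that $\omega$ is supported on $\bigcap_iH_i$. Therefore

$$-\log\gamma_n\Big(\bigcap_iH_i\Big)\le D(\omega\|\gamma_n)\le\sum_iD(\lambda_i\|\gamma_1),$$

and so $\gamma_n(\bigcap_iH_i)\ge\prod_iG(x_i)$. This product bound is implicit in the work of Mulgund [16], who also uses the distributions $\lambda_s$ below. To obtain (8), it now suffices to prove that

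$$G(\sqrt t)\,G(\sqrt{t+1})\ge F(\sqrt t)\qquad(t>0). \tag{9}$$

For real $s$, put $r=\varphi(s)/\Phi(s)$ and $h=s+r>0$. Let $\lambda_s$ be the distribution of $Z+r$ given $Z\le s$, where $Z\sim\gamma_1$. It has mean zero, support $(-\infty,h]$ and variance $v=1-rh$. Its divergence from $\gamma_1$ is

$$\delta(s)=-\log\Phi(s)-r^2/2.$$

*The range $t\le9/4$.* Rescaling $\lambda_s$ by $a>0$ adds $-\log a+(a^2-1)v/2$ to its divergence. Taking $a=x/h$ gives, for all $x>0$,

$$\log G(x)\ge\log x+C_s-B_sx^2,\qquad C_s=\frac{r^2+v}2+\log\frac{\Phi(s)}h,\quad B_s=\frac v{2h^2}.$$

For any $s$ and $s'$, the logarithm of the ratio of the two sides of (9) is thus at least

$$C_s+C_{s'}-B_st-B_{s'}(t+1)+\kappa(t), \tag{10}$$

where

$$\kappa(t)=\log\frac{\sqrt{t(t+1)}}{F(\sqrt t)}=\tfrac12\log(1+t)-\log\left(\sqrt{2/\pi}\int_0^1e^{-tz^2/2}dz\right).$$

The logarithm of a Laplace transform is convex, so (10) is concave in $t$. It is therefore enough to check its sign at the endpoints of an interval. We have

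$$\kappa(0)>0.2257,\qquad\kappa(1)>0.7282,\qquad\kappa(9/4)>1.1382,$$

and the remaining constants are in Table 1.

**Table 1.** Bounds on the constants in (10)

| $s$ | 0 | 0.75 | 1 | 1.5 |
|---|---|---|---|---|
| $C_s\ge$ | 0.0326 | −0.0336 | −0.0694 | −0.1673 |
| $B_s\le$ | 0.2854 | 0.2143 | 0.1900 | 0.1439 |

With $(s,s')=(0,0.75)$, expression (10) exceeds $0.010$ at $t=0$ and $0.013$ at $t=1$. With $(s,s')=(1,1.5)$, it exceeds $0.013$ at $t=1$ and $0.006$ at $t=9/4$. This proves (9) on $(0,9/4]$.

*The range $t\ge9/4$.* Differentiating in $s$ gives $r'=-rh$, $h'=v>0$ and $\delta'=-rh'$. Both $\delta(s)$ and $\bar\Phi(h(s))$ tend to zero as $s\to\infty$. Their ratio is therefore the average over $[s,\infty)$, with weight $\varphi(h)h'$, of the function

$$\frac r{\varphi(h)}=\frac{\exp(sr+r^2/2)}{\Phi(s)}.$$

This function decreases for $s\ge1$, because $s\varphi(s)$, $\varphi(s)$ and $1/\Phi(s)$ all do. So $\delta(s)/\bar\Phi(h(s))$ decreases there too.

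At $s=1.3$ we have $h<1.49$, $\delta<0.0839$ and $\bar\Phi(h)>0.0681$. It follows that

$$-\log G(x)\le1.24\,\bar\Phi(x)\qquad(x\ge3/2).$$

Since $\bar\Phi/\varphi$ is decreasing, $\bar\Phi(\sqrt{t+1})\le e^{-1/2}\bar\Phi(\sqrt t)$. Hence

$$-\log\left(G(\sqrt t)G(\sqrt{t+1})\right)\le1.24\,(1+e^{-1/2})\,\bar\Phi(\sqrt t)\le2\bar\Phi(\sqrt t)\le-\log F(\sqrt t).$$

This completes the proof of (9). □

### 3.3 The Charge for One Step

*Proof of Lemma 1:* Let $p_a=\mathrm P(A=a)$. For each $j$, set $d_a=1$ for the less probable of the two outcomes $(j,\pm1)$ and $d_a=0$ for the other, choosing arbitrarily if they are equally probable. Put $\eta=\mathrm E[d_A]\le1/2$.

Consider the winning score $M(\boldsymbol\xi)=\max_j|\langle\mathbf v_j,\boldsymbol\xi\rangle+b_j|$. Its gradient is $\sigma\mathbf v_J$ almost everywhere, so $\|\nabla M\|\le1$ and

$$\|\mathrm E\nabla M\|\le\sum_j|p_{(j,+1)}-p_{(j,-1)}|=1-2\eta.$$

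Given $A$, the variable $\langle\mathbf v_J,\boldsymbol\xi\rangle$ differs from $\sigma M$ by a constant. By Lemma 2,

$$\mathrm E\left[\mathrm{Var}(\langle\mathbf v_J,\boldsymbol\xi\rangle|A)\right]\le\mathrm{Var}(M)\le\tfrac12+\tfrac12(1-2\eta)^2\le1-\mathrm E[d_A]. \tag{11}$$

Next put $\mathbf c_a=\mathrm E[\boldsymbol\xi|A=a]-\mathrm E\boldsymbol\xi$, with $\mathbf c_a=\mathbf 0$ if $p_a=0$. The first term of (5) is

$$\mathrm E\|\mathbf c_A\|^2=\mathrm E\left[2\langle\mathbf c_A,\boldsymbol\xi-\mathrm E\boldsymbol\xi\rangle-\|\mathbf c_A\|^2\right]. \tag{12}$$

Define the convex function

$$\psi(\mathbf z)=\max_a\left\{2\langle\mathbf c_a,\mathbf z\rangle-\|\mathbf c_a\|^2-d_a\right\}.$$

By (11), (12) and Property 1, the left side of (5) is at most

$$1+\mathrm E[\psi(\boldsymbol\xi-\mathrm E\boldsymbol\xi)]\le1+\mathrm E[\psi(\mathbf Z)].$$

Write $\mathbf c_a=\|\mathbf c_a\|\mathbf u_a$ with $\mathbf u_a$ a unit vector. Then $2\langle\mathbf c_a,\mathbf z\rangle-\|\mathbf c_a\|^2\le\langle\mathbf u_a,\mathbf z\rangle_+^2$. So for $t>0$ we have $\psi(\mathbf z)\le t$ whenever $\langle\mathbf u_a,\mathbf z\rangle\le\sqrt{t+d_a}$ for all $a$.

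Exactly $q$ of the $d_a$ are zero and $q$ are one. Lemma 3 therefore gives $\mathrm P(\psi(\mathbf Z)>t)\le1-F(\sqrt t)^q$. Integrating over $t>0$ and using (1) yields $\mathrm E[\psi(\mathbf Z)]\le\alpha(1,q)$. □

## 4 Discussion and Impact

Theorem 1 has three immediate consequences for forward selection from any $q$ features.

1. If $\boldsymbol\mu=\mathbf 0$, the bias correction after $k$ steps is at most $2\,\mathrm{pen}(k)$, at every sample size.
2. For any $\boldsymbol\mu$, the estimation term in the loss (2) has mean at most $\mathrm{pen}(k)$. No candidate model needs to contain the truth.
3. If $\boldsymbol\mu=\mathbf 0$, the statistic $R_k^2=\|\mathbf P_k\mathbf y\|^2/\|\mathbf y\|^2$ satisfies $\mathrm E[R_k^2]\le\mathrm{pen}(k)/n$, whatever the noise variance. Indeed, $R_k^2$ depends only on the direction of $\mathbf y$, which is independent of its length, so at unit variance $\mathrm E[V_k]=n\mathrm E[R_k^2]$.

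### 4.1 Sharpness of Theorem 1

Suppose that $\boldsymbol\mu=\mathbf 0$ and that step $m$ is offered $q_m$ new orthonormal features, orthogonal to all earlier candidates. Then $\mathrm E[V_k]=\sum_m\alpha(1,q_m)$. For given $q_1,\ldots,q_k$, the supremum over all forward searches and sample sizes therefore satisfies

$$\sum_{m=1}^k\alpha(1,q_m)\le\sup\mathrm E[V_k]\le\sum_{m=1}^k\alpha(1,q_m)+k.$$

In this sense *independent candidates are the worst case for forward selection, to within one unit per step*.

For a fixed list of $q$ features and fixed $k$, we have $\mathrm{pen}(k)=2k\log q-k\log\log q+O(1)$. Orthogonal features attain this up to the $O(1)$ term, since $V_k$ is then the sum of the $k$ largest of $q$ independent $\chi^2_1$ variates (see [8]).

### 4.2 Comparison with Counting Bounds

The bound proposed in [2] for the best subset of size $k$ is $\alpha(k,\binom qk)$. For fixed $k$ this is $2k\log q+(k-2)\log\log q+O(1)$, so Theorem 1 is smaller by $2(k-1)\log\log q+O(1)$. For a fixed feature list and large $k$, counting subsets can give the better bound, and the smaller of the two should be used.

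When candidates are generated adaptively, the gap persists however long the search runs. Consider a tree of models in which each model has $q\ge2$ one-parameter extensions, all the features in the tree being orthonormal. Let $\boldsymbol\mu=\mathbf 0$. The fitted noise of these models is a branching random walk with $\chi^2_1$ increments. By the law of large numbers for its maximum [17], the fitted noise of the best model at depth $k$, divided by $k$, converges to the root $x_q>1$ of

$$x-1-\log x=2\log q.$$

For $q=2$ this gives $x_2\approx3.69$, whereas $\alpha(1,2)+1=2+2/\pi\approx2.64$. For large $q$, the difference is $2\log\log q+O(1)$ per step.

Thus (4) is false for exhaustive search of the same models. No argument that uses only the number and dimensions of the reachable models can prove it.

## 5 Forward Selection with a Stopping Rule

Theorem 1 fixes the number of steps, while AIC$_m$ chooses it from the data. Suppose that the search stops at the first step whose gain is below a threshold $\tau_m\ge0$, or when no candidates remain. The threshold may depend on the earlier winners and signs. Let $K$ be the number of steps accepted and $L\le K+1$ the number attempted.

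**Theorem 2:** For every $\boldsymbol\mu$ and every such stopped forward search,

$$\mathrm E[V_K]\le\mathrm E\left[\sum_{m=1}^L\left(\alpha(1,q_m+1)+1\right)\right]. \tag{13}$$

In particular, for any $q$ features, the model selected by AIC$_m$ satisfies

$$\mathrm E\|\mathbf P_K\mathbf y-\boldsymbol\mu\|^2\le\mathrm E\left[\|\boldsymbol\mu-\mathbf P_K\boldsymbol\mu\|^2+\mathrm{pen}(K)\right]+\alpha(1,q+1)+1. \tag{14}$$

*Proof:* Treat stopping as one more candidate in Lemma 1, with vector $\mathbf 0$ and constant $b=\sqrt{\tau_m}$, placed last in the ordering for ties. It wins exactly when the step is rejected, and we then set $\mathbf x_m=\mathbf 0$. For $m>L$, set $\mathbf x_m=\mathbf 0$ and $\mathcal F_m=\mathcal F_{m-1}$.

The atoms of $\mathcal F_m$ are still defined by linear inequalities, and $L\le n$. So (6) holds with $k=n$ and with $\mathrm E[V_K]$ on the left. The event $\{L\ge m\}$ belongs to $\mathcal F_{m-1}$. Outside this event, the $m$th term of (6) vanishes. On it, Lemma 1 bounds the conditional expectation of that term by $\alpha(1,q_m+1)+1$. This proves (13).

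For AIC$_m$ we have $q_m+1\le q-m+2$ and $L\le K+1$. The sum in (13) is therefore at most $\alpha(1,q+1)+1+\mathrm{pen}(K)$, and (14) follows from (2). □

In words, the expected estimation error of AIC$_m$ is at most the expected penalty it pays, plus one charge for the rejected step. Some additional term is unavoidable. When $\boldsymbol\mu=\mathbf 0$, the acceptance rule forces $V_K\ge\mathrm{pen}(K)$, and the inequality is strict with positive probability.

## 6 Conclusion

This paper examined whether a penalty derived for independent candidates remains valid along a forward path with correlated features. Although individual steps can exceed it, the accumulated AIC$_m$ penalty bounds the expected fitted noise for every design and every true mean, and the bound extends to the procedure's own stopping rule. The results concern expectations under normal noise. For a nonzero mean they control the estimation error, not the approximation error of the greedy path. We do not know whether the additional unit per step can be removed, which would make independent candidates exactly the worst case.

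## References

1. Akaike, H.: A new look at the statistical model identification. IEEE Transactions on Automatic Control 19(6), 716–723 (1974)
2. Schmidt, D.F., Makalic, E.: The behaviour of the Akaike information criterion when applied to non-nested sequences of models. In: Li, J. (ed.) AI 2010. LNAI, vol. 6464, pp. 223–232. Springer (2010)
3. Šidák, Z.: Rectangular confidence regions for the means of multivariate normal distributions. Journal of the American Statistical Association 62, 626–633 (1967)
4. Tibshirani, R.J.: Degrees of freedom and model search. Statistica Sinica 25, 1265–1296 (2015)
5. Chen, X., Klusowski, J.M., Tan, Y.S., Yu, C.: Understanding randomization in greedy model search. arXiv:2506.15643 (2025)
6. Tibshirani, R.J., Taylor, J., Lockhart, R., Tibshirani, R.: Exact post-selection inference for sequential regression procedures. Journal of the American Statistical Association 111, 600–620 (2016)
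7. Fithian, W., Taylor, J., Tibshirani, R., Tibshirani, R.J.: Selective sequential model selection. arXiv:1512.02565 (2015)
8. Fan, J., Shao, Q.M., Zhou, W.X.: Are discoveries spurious? Distributions of maximum spurious correlations and their applications. Annals of Statistics 46, 989–1017 (2018)
9. Tibshirani, R.J., Rosset, S.: Excess optimism: how biased is the apparent error of an estimator tuned by SURE? Journal of the American Statistical Association 114, 697–712 (2019)
10. Hargé, G.: A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. Probability Theory and Related Fields 130, 415–440 (2004)
11. Courtade, T.A.: Convex-order minorants and Gaussian correlation inequalities. arXiv:2612.29273 (2026)
12. Nakamura, S., Tsuji, H.: The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337 (2025)
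13. Eldan, R.: Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geometric and Functional Analysis 23, 532–569 (2013)
14. Cordero-Erausquelin, D., Fradelizi, M., Maurey, B.: The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. Journal of Functional Analysis 214, 410–427 (2004)
15. Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. Journal of Functional Analysis 22, 366–389 (1976)
16. Mulgund, A.: Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087 (2026)
17. Biggins, J.D.: The first- and last-birth problems for a multitype age-dependent branching process. Advances in Applied Probability 8, 446–459 (1976)
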